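\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\CvM}{\mathrm{CvM}}
\newcommand{\dto}{\overset{\mathrm d}{\longrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A short proof of the limit theorem for tests about mixture distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaigall's tests for hypotheses about mixture distributions rest on a functional central limit theorem for the weighted empirical process of independent, not identically distributed random vectors. An elementary proof of this theorem is given, in every dimension and under the original assumptions. It consists of symmetrization, one reflection per coordinate and a fourth moment. Vapnik-Chervonenkis theory, entropy, chaining and exponential inequalities are not needed. The limit theorems for the simulated processes, for estimated parameters and for Hadamard differentiable functionals follow in a few lines each.
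\end{abstract}

\section{Introduction}\label{intro}

Suppose that independent copies $Y_1,Y_2,\dots$ of a quantity are measured with independent errors $Z_1,Z_2,\dots$, whose known distributions vary from one measurement to the next but settle down in the long run. The observations $X_i=Y_i+Z_i$ then have different distribution functions $F_i$. A hypothesis about the law of $Y_1$ prescribes the mixture $\frac1n\sum_{i=1}^nF_i$, so it can be tested by comparing the prescribed mixture with the empirical distribution function.

\medskip
Gaigall \cite{gai} studies such tests for random vectors and general mixture weights. His main limit theorem, Theorem 1 in \cite{gai}, says that under the hypothesis the weighted empirical process converges to a multiple of a Brownian bridge. The difficulty lies in the asymptotic equicontinuity of this process, Lemma 1 in \cite{gai}. Here it is obtained as follows. Cut $\R^m$ into thin slabs, separately in each coordinate direction. A small change in one coordinate of the argument involves only the observations in two slabs. After symmetrization, $m$ reflections compare the supremum of the contribution of a slab with a single sum of real random variables. Hence the fourth moment of this supremum is asymptotically at most a constant times the \emph{square} of the mass of the slab, and these squares have a small sum.

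\medskip
Section \ref{simple} states the theorem and its consequences for the goodness-of-fit tests. Sections \ref{family} and \ref{had} contain the versions for estimated parameters and for differentiable functionals. All proofs are in Section \ref{proofs}. The proof of the main theorem is complete in Section \ref{mainproof}. Beyond elementary inequalities, it uses only Lindeberg's theorem and the standard criterion for weak convergence in $\ell^\infty$. No result of \cite{gai} is used.

\medskip
Earlier proofs of theorems of this type mainly follow two routes. Gaigall \cite{gai} verifies a Vapnik-Chervonenkis property and applies a theorem of Ziegler \cite{zie} on classes with uniformly integrable entropy. The theorems of Pollard \cite{pol}, or the bracketing theorems in Section 2.11 of van der Vaart and Wellner \cite{van}, can serve the same purpose. These results are quick to apply, but the work is then done by the chaining arguments inside them. The older route uses the Skorokhod space and fluctuation inequalities such as those of Bickel and Wichura \cite{bic}, which come from repeated subdivision. For not identically distributed data, see Shorack \cite{sho} on the line and Neuhaus \cite{neu} in higher dimensions. Both routes control the process on all scales. The proof below uses a single scale, and its only maximal inequality is proved in one paragraph. For identically distributed data, Einmahl \cite{ein} bounds oscillations by Poissonization and local exponential inequalities, and Marckert \cite{marck} gives a simple proof in dimension one.

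\medskip
The ingredients of the present proof are classical. The closest work is that of Marcus and Zinn \cite{mar}, who use symmetrization and L\'evy's inequality to bound weighted empirical processes of real, not identically distributed variables. Maximal inequalities for multiparameter sums go back to Wichura \cite{wic}, and Lemma \ref{reflect} is a form of the multiparameter L\'evy inequality, see Paranjape and Park \cite{par}. Summing a maximal inequality over the cells of one partition is familiar from Donsker's theorem for random walks, see Billingsley \cite{bil}. The contribution of this note is to combine these devices, through the restriction to slabs, into a proof of the full multivariate weighted theorem.

\section{Goodness-of-fit with a specified distribution}\label{simple}

Put $\Rb=[-\infty,\infty]$, let $\Phi_1$ be the standard normal distribution function, and equip $\Rb^m$ with the metric
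\[
d(x,y):=\max_{1\le j\le m}|\Phi_1(x_j)-\Phi_1(y_j)|,
\]
which makes it compact. Inequalities and minima of vectors are meant coordinatewise, and $\|\cdot\|$ is the supremum norm. A probability measure on $\R^m$ and its distribution function on $\Rb^m$ are denoted by the same letter.

\medskip
The model is that of \cite{gai}. The random vectors $X_1,X_2,\dots$ in $\R^m$ are independent with distribution functions $F_1,F_2,\dots$, and $G_1,G_2,\dots$ are known distribution functions. There are continuous distribution functions $F$ and $G$ with $\|F_i-F\|\to0$ and $\|G_n-G\|\to0$. The weights satisfy
\begin{equation}\label{weights}
\alpha_{i,n}\ge0,\qquad\sum_{i=1}^n\alpha_{i,n}=1,\qquad\sqrt n\max_{i\le n}\alpha_{i,n}\to0,\qquad n\sum_{i=1}^n\alpha_{i,n}^2\to\kappa\in[1,\infty).
\end{equation}
With
\[
\mathbb F_n:=\sum_{i=1}^n\alpha_{i,n}F_i,\qquad\hat{\mathbb F}_n:=\sum_{i=1}^n\alpha_{i,n}\I(X_i\le\cdot\,),\qquad U_n:=\sqrt n(\hat{\mathbb F}_n-G_n),
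\]
the hypothesis is $\mathrm H_n:\mathbb F_n=G_n$, and the test statistics are
\[
\KS_n:=\|U_n\|,\qquad\CvM_n:=\int U_n^2\,\mathrm dG_n.
\]
Let $U_n^*$, $\KS_n^*$ and $\CvM_n^*$ be the same quantities computed from $n$ independent observations with distribution function $G_n$. For $\alpha\in(0,1)$, let $c_n$ and $c_n'$ be the $(1-\alpha)$-quantiles of $\KS_n^*$ and $\CvM_n^*$. The tests reject if $\KS_n\ge c_n$ and if $\CvM_n\ge c_n'$, respectively.

\subsection{Limits under the hypothesis}

Convergence in distribution of processes is understood in $\ell^\infty(\Rb^m)$, in the sense of \cite{van}. With $\Phi(x):=\prod_j\Phi_1(x_j)$, the pseudometric used in \cite{gai} is
\[
\rho(x,y):=\int|\I(w\le x)-\I(w\le y)|\,\Phi(\mathrm dw)=\Phi(x)+\Phi(y)-2\Phi\big(\min(x,y)\big).
\]
It is continuous on a compact space, so $(\Rb^m,\rho)$ is totally bounded. Put $\omega_\rho(f,\delta):=\sup_{\rho(x,y)\le\delta}|f(x)-f(y)|$, and define $\omega_d$ likewise. Processes $V_n$ with bounded paths are asymptotically $\rho$-equicontinuous if
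\[
\forall\varepsilon>0:\quad\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\big(\omega_\rho(V_n,\delta)>\varepsilon\big)=0,
\]
where $P^*$ is outer probability. The standard criterion (Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 in \cite{van}) reads as follows.
\begin{itemize}
\item[(W)] If $V_n$ is asymptotically $\rho$-equicontinuous and its finite dimensional distributions converge, then $V_n$ converges in distribution to a tight process with a.s.\ uniformly $\rho$-continuous paths.
\end{itemize}

The observed and the simulated data can be treated together. Let $\xi_{1,n},\dots,\xi_{n,n}$ be independent random vectors in $\R^m$ with distribution functions $K_{1,n},\dots,K_{n,n}$, and consider the following condition.
\begin{itemize}
\item[(A)] The weights satisfy (\ref{weights}), and $\lim_{i\to\infty}\sup_{n\ge i}\|K_{i,n}-K\|=0$ for a continuous distribution function $K$.
\end{itemize}
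Put $a_{i,n}:=\sqrt n\,\alpha_{i,n}$ and
\[
W_n(x):=\sum_{i=1}^na_{i,n}\big(\I(\xi_{i,n}\le x)-K_{i,n}(x)\big),\quad x\in\Rb^m.
\]
The main theorem comprises Lemma 1, Theorem 1 and Theorem 2 of \cite{gai}.

\begin{thm}\label{main}
Under (A), the process $W_n$ is asymptotically $\rho$-equicontinuous and $W_n\dto W_K$, where $W_K$ is a centered Gaussian process with a.s.\ uniformly $\rho$-continuous paths and covariance function
\begin{equation}\label{cov}
\kappa\Big(K\big(\min(x,y)\big)-K(x)K(y)\Big),\quad x,y\in\Rb^m.
\end{equation}
In particular, with $U:=W_G$,
\begin{itemize}
\item[a)] $U_n\dto U$ if $\mathbb F_n=G_n$ for all large $n$,
\item[b)] $U_n^*\dto U$, whether or not the hypothesis holds.
\end{itemize}
\end{thm}

\begin{cor}\label{size}
Let $\mathbb F_n=G_n$ for all large $n$. Then $\KS_n\dto\|U\|$, $\CvM_n\dto\int U^2\,\mathrm dG$ and $P(\KS_n\ge c_n)\to\alpha$. If $\int G(1-G)\,\mathrm dG>0$, then also $P(\CvM_n\ge c_n')\to\alpha$.
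\end{cor}

\begin{rmk}
The condition $\int G(1-G)\,\mathrm dG>0$ always holds for $m=1$. It does not appear in Corollary 3 of \cite{gai}, but it cannot be omitted in general. Let $m=2$ and let $F_i=G_n=G$ be the uniform distribution on the segment $\{(u,1-u);0\le u\le1\}$. On this segment $G$ vanishes, and so does $\hat{\mathbb F}_n$ except at the observations. Hence $\CvM_n=0=c_n'$ a.s., and the test rejects with probability one.
\end{rmk}

\subsection{Limits under alternatives}

Theorem \ref{main} applies to the centered process under alternatives as well. This gives consistency.

\begin{cor}\label{power}
In probability, $\KS_n/\sqrt n\to\|F-G\|$ and $\CvM_n/n\to\int(F-G)^2\,\mathrm dG$. If one of these limits is positive, the rejection probability of the corresponding test tends to one.
\end{cor}

\section{Goodness-of-fit with a parametric family}\label{family}

Now let the distribution functions $G_n(\cdot,\theta)$ depend on a parameter $\theta\in\Theta\subseteq\R^q$. Let $\vartheta_n\to\vartheta$ in $\Theta$, and let $\hat\vartheta_n$ be an estimator based on $\xi_{1,n},\dots,\xi_{n,n}$. Two conditions are needed.
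\begin{itemize}
\item[(P1)] On an open convex neighborhood $O\subseteq\Theta$ of $\vartheta$, each $G_n(x,\cdot)$ is continuously differentiable with gradient $g_n(x,\cdot)$, and $g_n$ converges uniformly on $\Rb^m\times O$ to a uniformly continuous map $g$.
\item[(P2)] $\sqrt n(\hat\vartheta_n-\vartheta_n)=\Lambda_n+o_P(1)$, where $\Lambda_n=\sum_{i=1}^n\zeta_{i,n}$ and $\zeta_{i,n}$ is a centered, square integrable function of $\xi_{i,n}$. Moreover, $\E(\Lambda_n\Lambda_n')\to\kappa v$, $\E(W_n(x)\Lambda_n)\to\kappa w(x)$ for every $x$, and
\[
\forall b\in\R^q~\forall t>0:\quad\sum_{i=1}^n\E\big((b'\zeta_{i,n})^2\,\I(|b'\zeta_{i,n}|>t)\big)\to0.
\]
\end{itemize}

\begin{thm}\label{param}
Assume (A), (P1), (P2) and $\sum_i\alpha_{i,n}K_{i,n}=G_n(\cdot,\vartheta_n)$ for all large $n$. Write $g(x):=g(x,\vartheta)$. Then $\sqrt n\big(\sum_i\alpha_{i,n}\I(\xi_{i,n}\le\cdot\,)-G_n(\cdot,\hat\vartheta_n)\big)$ converges in distribution to a centered Gaussian process with a.s.\ uniformly $\rho$-continuous paths and covariance function
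\[
\kappa\Big(K\big(\min(x,y)\big)-K(x)K(y)-g(x)'w(y)-g(y)'w(x)+g(x)'v\,g(y)\Big).
\]
\end{thm}

\begin{rmk}
Theorem 4 of \cite{gai} is the case $\xi_{i,n}=X_i$, $\vartheta_n=\vartheta$. Theorem 5 of \cite{gai} is the case $K_{i,n}=G_n(\cdot,\vartheta_n)$. There $G_n(\cdot,\vartheta)$ is assumed to converge uniformly to a continuous distribution function, so (A) follows from (P1) and the mean value theorem. In both cases, the conditions imposed in \cite{gai} on the influence function $\ell_n$ give (P2), with $\zeta_{i,n}$ the centered version of $a_{i,n}\ell_n(\xi_{i,n},\vartheta_n)$.
\end{rmk}

\section{Hypotheses given by differentiable functionals}\label{had}

Consider two independent arrays satisfying (A), possibly in different dimensions. They have row lengths $n$ and $r$, limits $K$ and $\tilde K$, and constants $\kappa$ and $\tau$ in (\ref{weights}). Let $n,r\to\infty$ along a sequence with $n/r\to\eta\in(0,\infty)$. Write $J_{n,r}$ for the pair of mixture distribution functions and $\hat J_{n,r}$ for the pair of weighted empirical distribution functions.

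\medskip
The hypothesis is $R(J_{n,r})=0$, where $R$ maps pairs of distribution functions into $\ell^\infty(\Rb^u)$. The map $R$ is uniformly Hadamard differentiable at $J:=(K,\tilde K)$ if there is a continuous linear map $\mathrm dR$ such that
\[
\big(R(J_k+t_kh_k)-R(J_k)\big)/t_k\to\mathrm dR(h)\quad\text{uniformly}
\]
whenever $0<t_k\to0$, $J_k\to J$ and $h_k\to h$ uniformly, and $J_k$ and $J_k+t_kh_k$ are pairs of distribution functions.

\begin{thm}\label{func}
Let $R$ be uniformly Hadamard differentiable at $J$, and let $R(J_{n,r})=0$ for all large $n,r$. With independent versions $W_K$ and $W_{\tilde K}$ of the limits given by Theorem \ref{main} for the two arrays,
\[
(nr)^{1/4}R(\hat J_{n,r})\dto\mathrm dR\big(\eta^{-1/4}W_K,\ \eta^{1/4}W_{\tilde K}\big).
\]
\end{thm}

\begin{rmk}
Taking for $R$ the difference $T-Q$ of the two functionals in \cite{gai} gives Theorems 7 and 8 there, for observed and simulated data, respectively. The covariance factors are $\kappa\eta^{-1/2}$ and $\tau\eta^{1/2}$. They are printed in \cite{gai} as $\kappa\eta$ and $\tau\eta$, which is correct for $\eta=1$.
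\end{rmk}

\section{Proofs}\label{proofs}

\subsection{The main theorem}\label{mainproof}

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform random signs, independent of all other variables. The supremum norms below are measurable, since by right-continuity it suffices to take arguments with rational or infinite coordinates.

\begin{lem}\label{reflect}
For fixed $z_1,\dots,z_n\in\R^m$, $b_1,\dots,b_n\in\R$ and $t>0$,
\[
P\bigg(\Big\|\sum_{i=1}^n\epsilon_ib_i\I(z_i\le\cdot\,)\Big\|>t\bigg)\le2^m\,P\bigg(\Big|\sum_{i=1}^n\epsilon_ib_i\Big|>t\bigg).
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{reflect}]
Use induction on $m$. For $m=0$ all indicators equal one and there is nothing to prove. For $m\ge1$, number the points so that their last coordinates are nondecreasing. Let $\bar z_i$ be $z_i$ without its last coordinate, and put $S_k:=\sum_{i\le k}\epsilon_ib_i\I(\bar z_i\le\cdot\,)$. An upper bound on the last coordinate selects an initial segment of the points, so the norm in the lemma is at most $\max_k\|S_k\|$. Let $A_k$ be the event that $k$ is the first index with $\|S_k\|>t$. On $A_k$, one of $S_n$ and $2S_k-S_n$ has norm greater than $t$, because their average is $S_k$. Reversing the signs $\epsilon_{k+1},\dots,\epsilon_n$ preserves $A_k$ and exchanges these two functions. Hence $P(A_k)\le2P(A_k,\|S_n\|>t)$. Summing over $k$ gives $P(\max_k\|S_k\|>t)\le2P(\|S_n\|>t)$, and the induction hypothesis applies to $S_n$.
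\end{proof}

From now on, write $a_i$ and $\xi_i$ for $a_{i,n}$ and $\xi_{i,n}$. For a Borel set $B\subseteq\R^m$, define the contribution of $B$ to $W_n$ and the mass of $B$ by
\[
W_n^B(x):=\sum_{i=1}^na_i\big(\I(\xi_i\in B,\xi_i\le x)-P(\xi_i\in B,\xi_i\le x)\big),\qquad\nu_n(B):=\sum_{i=1}^na_i^2P(\xi_i\in B).
\]

\begin{lem}\label{moment}
For every Borel set $B$,
\[
\E\|W_n^B\|^4\le48\cdot2^m\,\nu_n(B)\Big(\nu_n(B)+\max_{i\le n}a_i^2\Big).
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{moment}]
Put $b_i:=a_i\I(\xi_i\in B)$ and $f_i:=b_i\I(\xi_i\le\cdot\,)$, and let $(\tilde f_i)$ be an independent copy of $(f_i)$. The differences $f_i-\tilde f_i$ are independent and symmetric. By the inequalities of Jensen and Minkowski,
\[
\E\|W_n^B\|^4\le\E\Big\|\sum_i(f_i-\tilde f_i)\Big\|^4=\E\Big\|\sum_i\epsilon_i(f_i-\tilde f_i)\Big\|^4\le16\,\E\Big\|\sum_i\epsilon_if_i\Big\|^4.
\]
Apply Lemma \ref{reflect} conditionally on the $\xi_i$, integrate against $4t^3\,\mathrm dt$, and expand the fourth power. This gives
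\[
\E\Big\|\sum_i\epsilon_if_i\Big\|^4\le2^m\,\E\Big(\sum_i\epsilon_ib_i\Big)^4\le3\cdot2^m\,\E\Big(\sum_ib_i^2\Big)^2.
\]
Finally, $\sum_ib_i^2$ has mean $\nu_n(B)$ and variance at most $\sum_ia_i^4P(\xi_i\in B)\le\nu_n(B)\max_ia_i^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
\emph{Finite dimensional distributions.} By (\ref{weights}), the weights $\alpha_{i,n}+a_i^2$ have bounded sum and their maximum tends to zero. Splitting the following sum at a large fixed index shows that
\begin{equation}\label{average}
\sum_{i=1}^n(\alpha_{i,n}+a_i^2)\,\|K_{i,n}-K\|\to0.
\end{equation}
Hence $\Cov(W_n(x),W_n(y))=\sum_ia_i^2\big(K_{i,n}(\min(x,y))-K_{i,n}(x)K_{i,n}(y)\big)$ converges to (\ref{cov}). The summands of $W_n$ are independent, centered and bounded by $\max_ia_i\to0$. By Lindeberg's theorem, the finite dimensional distributions have the stated normal limits.

\medskip
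\emph{Equicontinuity.} Fix $N\in\N$ and put $t_k:=\Phi_1^{-1}(k/N)$ for $k=0,\dots,N$. For $j=1,\dots,m$ and $k=1,\dots,N$, define
\[
B_{j,k}:=\{z\in\R^m;\ t_{k-1}<z_j\le t_k\},\qquad\Delta_n:=\max_{j,k}\|W_n^{B_{j,k}}\|.
\]
For each $j$, $W_n=\sum_kW_n^{B_{j,k}}$. Suppose that $d(x,y)\le1/N$ and that $x$ and $y$ differ only in coordinate $j$, say $x_j<y_j$. The $k$th summand takes the same value at $x$ and $y$ unless $(t_{k-1},t_k]$ meets $(x_j,y_j]$, and this happens for at most two values of $k$. Thus $|W_n(x)-W_n(y)|\le4\Delta_n$. Changing one coordinate at a time gives
\begin{equation}\label{osc}
\omega_d(W_n,1/N)\le4m\,\Delta_n.
\end{equation}
By (\ref{average}), $\nu_n(B_{j,k})\to\kappa K(B_{j,k})$. Bound $\Delta_n^4$ by the sum of the fourth powers and use Lemma \ref{moment}. Since $\sum_{j,k}K(B_{j,k})=m$,
\begin{equation}\label{small}
\limsup_{n\to\infty}\E\Delta_n^4\le48\cdot2^m\kappa^2\sum_{j,k}K(B_{j,k})^2\le48\cdot2^m\kappa^2\,m\max_{j,k}K(B_{j,k}).
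\end{equation}
The right-hand side tends to zero as $N\to\infty$, because $K$ is uniformly $d$-continuous. By (\ref{osc}), (\ref{small}) and Markov's inequality, $W_n$ is asymptotically $d$-equicontinuous.

\medskip
\emph{From $d$ to $\rho$.} Let $L$ be the set of points with a coordinate equal to $-\infty$. The product form of $\Phi$ shows that $\rho(x,y)=0$ only if $x=y$ or $x,y\in L$. Given $\delta>0$, the continuous function $\rho$ therefore exceeds some $\delta'>0$ on the compact set of pairs with $d(x,y)\ge\delta$ and $\max(d(x,L),d(y,L))\ge\delta$. So $\rho(x,y)\le\delta'$ implies that $x$ and $y$ are within $d$-distance $\delta$ of each other, or both within $d$-distance $\delta$ of $L$. Consequently,
\begin{equation}\label{compare}
\omega_\rho(f,\delta')\le2\,\omega_d(f,\delta)\quad\text{for every $f$ vanishing on $L$}.
\end{equation}
As $W_n$ vanishes on $L$, it is asymptotically $\rho$-equicontinuous. Now (W) yields the existence of $W_K$ and the convergence $W_n\dto W_K$.

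\medskip
For a), take $\xi_{i,n}=X_i$ and $K=F$. By (\ref{average}), $\|\mathbb F_n-F\|\to0$, so the hypothesis gives $F=G$, and $U_n=W_n$ for large $n$. For b), take $K_{i,n}=G_n$ and $K=G$.
\end{proof}

\subsection{The consequences}

The remaining deductions are standard and largely follow the plan of \cite{gai}. They use the extended continuous mapping theorem, Theorem 1.11.1 in \cite{van}, in the following form.
\begin{itemize}
\item[(M)] Let $V_n\dto V$, where $V_n$ takes values in $D_n$ and $V$ is tight with values in $D_0$. Suppose that $\psi_n(h_n)\to\psi(h)$ whenever $D_n\ni h_n\to h\in D_0$, also along subsequences. Then $\psi_n(V_n)\dto\psi(V)$.
\end{itemize}

\begin{proof}[\bf Proof of Corollary \ref{size}]
If bounded Borel functions $h_n$ converge uniformly to a continuous function $h$, then $\int h_n^2\,\mathrm dG_n\to\int h^2\,\mathrm dG$, because $G_n\to G$ weakly. So Theorem \ref{main} and (M) give the stated limits, and the same limits for $\KS_n^*$ and $\CvM_n^*$.

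For a centered Gaussian element $V$ of a separable Banach space and a continuous seminorm $p$, the function $t\mapsto P(p(V)\le t)$ is positive and log-concave on $(0,\infty)$, hence continuous there; see Borell \cite{bor} and Bogachev \cite{bog}. Thus the two limit laws have no atoms in $(0,\infty)$. Since $G$ is continuous, there is a point $x$ with $0<G(x)<1$. Then $U(x)\ne0$ a.s., so $\|U\|>0$ a.s. If $\int G(1-G)\,\mathrm dG>0$, the point $x$ can be chosen in the support of $G$, and continuity of $U$ gives $\int U^2\,\mathrm dG>0$ a.s.

The distribution function $\Psi$ of $\|U\|$ is therefore continuous, so the distribution functions of $\KS_n$ and $\KS_n^*$ converge to it uniformly. It follows that $\Psi(c_n)\to1-\alpha$ and $P(\KS_n\ge c_n)\to\alpha$. The argument for $\CvM_n$ is the same.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{power}]
Theorem \ref{main} with $\xi_{i,n}=X_i$ and (\ref{average}) show that $\hat{\mathbb F}_n-G_n\to F-G$ uniformly in probability. Together with $G_n\to G$ weakly, this gives both limits. The critical values are bounded, since $\KS_n^*$ and $\CvM_n^*$ converge in distribution by Theorem \ref{main} b) and (M).
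\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{param}]
By (P2), $\Lambda_n=O_P(1)$ and $\hat\vartheta_n\to\vartheta$ in probability. By (P1) and the mean value theorem, the process in question equals $V_n+o_P(1)$ uniformly, where $V_n(x):=W_n(x)-g(x)'\Lambda_n$. Since $g$ is uniformly continuous and $\Lambda_n=O_P(1)$, the process $V_n$ inherits asymptotic $d$-equicontinuity from $W_n$. For $x\in L$, $G_n(x,\cdot)=0$ and hence $g(x)=0$. So (\ref{compare}) gives asymptotic $\rho$-equicontinuity.

A finite linear combination of values of $V_n$ has independent centered summands $s_{i,n}+b'\zeta_{i,n}$, where $b$ is fixed and $|s_{i,n}|\le C\max_ia_i\to0$. For $t>0$ and large $n$,
\[
(s_{i,n}+b'\zeta_{i,n})^2\,\I(|s_{i,n}+b'\zeta_{i,n}|>2t)\le4(b'\zeta_{i,n})^2\,\I(|b'\zeta_{i,n}|>t),
\]
so Lindeberg's condition holds. The covariances converge to the stated function by (\ref{average}) and (P2). Apply (W).
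\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{func}]
Put $t:=(nr)^{-1/4}$, and let $\tilde W_r$ be the weighted empirical process of the second array. By Theorem \ref{main} and independence,
\[
(\hat J_{n,r}-J_{n,r})/t=\big((r/n)^{1/4}W_n,\ (n/r)^{1/4}\tilde W_r\big)\dto\big(\eta^{-1/4}W_K,\ \eta^{1/4}W_{\tilde K}\big).
\]
Apply (M) to the maps $h\mapsto(R(J_{n,r}+th)-R(J_{n,r}))/t$, defined where $J_{n,r}+th$ is a pair of distribution functions. Since $J_{n,r}\to J$ uniformly by (\ref{average}), the condition of (M) holds with $\psi=\mathrm dR$ by the definition of differentiability. The statement follows from $R(J_{n,r})=0$.
\end{proof}

\end{document}
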